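\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\os}{o_*(1)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bdiag}{bdiag}
\allowdisplaybreaks

\title{Rank Selection without Tuning by Iterated Penalized Quasi-Likelihood in Generalized Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized quasi-likelihood (PQL) estimation in a generalized linear mixed model needs a working covariance matrix for the random effects. A simple way to obtain one is to alternate between fitting the model and replacing the matrix by the sample covariance of the predicted random effects. The existing distribution theory assumes that the result stays away from singularity. We determine what the iteration actually returns. With probability tending to one, it converges to a matrix whose rank is exactly that of the true covariance matrix, although no selection penalty or tuning parameter is used. This holds even for bounded cluster sizes above a constant, where PQL is generally inconsistent. It also holds under unmodelled overdispersion by any factor below four, and four is best possible. If the cluster sizes grow, at any rate, the predictions behave as if the true random effects subspace were known. The price is that a weak variance component is deleted below a sharp threshold, which we compute from the normal scale-mixture law of the prediction gap. We also give finite sample bounds on the selected rank.
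\end{abstract}

\section{Introduction}

Penalized quasi-likelihood \citep[PQL,][]{bc} fits a generalized linear mixed model (GLMM) by maximizing over the random effects rather than integrating them out. The objective function involves a working random effects covariance matrix $G$ but does not estimate it. The sample covariance of the predicted random effects is a natural estimator, and is consistent when the number of clusters $m$ and the average cluster size $n$ grow suitably \citep{jjc,hmw}.

\citet{nhw} derived limiting distributions for PQL. In particular, they found that the prediction gap, the difference between a predicted and a true random effect, can have a normal scale-mixture limit. Their theorems allow any working matrix whose inverse is stochastically bounded (their Condition (C4)). Their simulations use a particular one, obtained by alternating the PQL fit and the sample covariance update until convergence. We call this procedure \emph{iterated PQL}. They also point out that the appropriate limit theory depends on which covariates truly have random coefficients, and that this is unknown in practice. This leads to the question studied here. Does iterated PQL converge to a nonsingular matrix, and what does it do when the true covariance matrix is singular?

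Joint modes of random effects and their variances \citep{ls} have long been known to behave differently from marginal modes \citep{oh}, and their tendency to degenerate is usually regarded as a defect. Random effects are instead selected by adding a tuned penalty to PQL \citep{hmw}, or by estimating a number of latent factors in a separate step \citep{heiling}. Maximum likelihood does not select consistently, since the estimate of a single null variance is positive with limiting probability one half \citep{sl,stram}. Likelihood asymptotics for GLMMs with growing clusters \citep{jwb,gml} take the true covariance to be nonsingular.

The closest work lies outside the mixed model literature. Iteratively reweighted ridge penalties are known to produce sparse vectors \citep{gr,dai} and low rank matrices \citep{mf}. For normal responses with a common orthogonal design, iterated PQL coincides with the iterated stable autoencoder of \citet{jw}. They proved that their algorithm converges and that its limit has no small nonzero singular values, solved it explicitly for isotropic noise, and reported good rank estimates in experiments. That algorithm applies one linear shrinkage matrix to every row of a data matrix. In a GLMM, each cluster is shrunk nonlinearly, by an amount that depends on its own design and on its own unobserved random effect. We are not aware of any rank result for the iteration in this setting.

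We show that iterated PQL is a consistent estimator of the rank. This requires $m\to\infty$, but only requires $n$ to exceed a constant. The rank is therefore recovered in a regime where the PQL parameter estimates are asymptotically biased \citep{bl}. When $n\to\infty$ as well, we obtain an expansion of the prediction gap which extends that of \citet{nhw} to singular covariance matrices and removes their restriction $mn^{-2}\to0$. We then find exactly how large a variance component of order $n^{-1}$ must be to survive. All of these results cover Poisson and logistic models with unbounded normal random effects.

Section 2 defines the model and the iteration. Section 3 gives results valid at every sample size, and Section 4 gives the large sample results. Section 5 discusses their implications. All proofs are in the supplementary material that follows the references.

\section{Generalized Linear Mixed Models and Iterated PQL}

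We observe responses $y_{ij}$ and non-random covariates $x_{ij}\in\R^p$, for $j=1,\dots,n_i$ and $i=1,\dots,m$. Angle brackets denote an average over clusters, $\av{z_i}=m^{-1}\sum_i z_i$, and $n=\av{n_i}$. As in \citet{nhw}, a dot marks a true value, the link is canonical, and the linear predictor is $\dot\eta_{ij}=x_{ij}^\top(\dot\beta+\dot b_i)$, with independent $\dot b_i\sim N(0,\dot G)$. We allow $\dot G$ to have any rank $r\in\{0,\dots,p\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\lambda_k$ for the $k$th largest eigenvalue.

Let $a:\R\to\R$ be the cumulant function, with three continuous derivatives and $a''>0$, and let $\phi>0$ be a fixed working dispersion. For $G\succeq0$, put
\[
\ell_i(u)=\phi^{-1}\sum_{j=1}^{n_i}\{y_{ij}x_{ij}^\top u-a(x_{ij}^\top u)\},\qquad
Q_G(\beta,v)=\sum_{i=1}^m\{\ell_i(\beta+G^{1/2}v_i)-|v_i|^2/2\}.
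\]
The PQL estimator consists of $\hat\beta$ and $\hat b_i=G^{1/2}\hat v_i$, where $(\hat\beta,\hat v)$ maximizes $Q_G$. For nonsingular $G$ this is the usual definition. With $\hat u_i=\hat\beta+\hat b_i$ and $s_i=\nabla\ell_i(\hat u_i)$, the estimator is characterized by
\begin{equation}\label{eq:score}
\hat b_i=Gs_i\quad(i=1,\dots,m),\qquad \av{s_i}=0.
\end{equation}
Hence $\av{\hat b_i}=0$, and any factor $L$ with $LL^\top=G$ may be used in place of $G^{1/2}$.

Starting from $G^{(0)}$, iterated PQL computes
\begin{equation}\label{eq:iter}
G^{(t+1)}=\av{\hat b_i(G^{(t)})\,\hat b_i(G^{(t)})^\top},\qquad t=0,1,\dots.
\end{equation}
We define the \emph{selected rank} as
\[
\hat r=\#\{k:\lambda_k(G^{(t)})\not\to0\text{ as }t\to\infty\}.
\]
By \eqref{eq:score}, the range of $G^{(t)}$ cannot increase. Giving $G^{(0)}$ a zero row and column thus specifies that a covariate enters as a fixed effect only.

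For nonsingular $G$, the iteration is coordinate ascent on the joint log-density of the responses and random effects. That function is unbounded above, and $G=0$ is always a fixed point. A description of $\hat r$ must therefore follow the path of the iteration, since neither global maximizers nor arbitrary fixed points are informative.

\section{Arbitrary Sample Sizes}

Call a data set \emph{regular} if each function $\eta\mapsto y_{ij}\eta-a(\eta)$ is bounded above and $\sum_i\ell_i$ has a unique maximizer. The first requirement is automatic for normal, Poisson and Bernoulli responses. The second says that the ordinary generalized linear model can be fitted. Let $\omega\approx0.2785$ be the solution of $\omega e^{\omega+1}=1$.

\begin{theorem}\label{thm:det}
For every regular data set and every $G^{(0)}\succeq0$, the iteration \eqref{eq:iter} is well defined and the following hold.
\begin{enumerate}[label=(\alph*)]
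\item There is a constant $C_0>0$, depending only on the data and $\phi$, such that $\lambda_k(G^{(t+1)})\le C_0\lambda_k(G^{(t)})^2$ for all $k$ and $t$. Thus each eigenvalue either remains at least $1/C_0$ for all $t$, or tends to zero doubly exponentially fast.
\item For Bernoulli responses with the logit link and $\phi=1$, we have $\hat r\le\omega n$.
\end{enumerate}
\end{theorem}

Part (a), an analogue of Theorem 4 of \citet{jw}, shows that the surviving and vanishing eigenvalues separate cleanly. Part (b) shows that each surviving dimension costs at least $1/\omega\approx3.59$ binary observations per cluster. With clusters of size at most three, iterated PQL returns ordinary logistic regression however strong the clustering is. This is no longer true for clusters of size four (see Section S1).

Our next result bounds the probability of selecting a single random effect that is absent.

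\begin{theorem}\label{thm:null}
There is an absolute constant $c>0$ with the following property. Suppose $p=1$ and $\dot G=0$, and the $y_{ij}$ are independent observations from the exponential family with cumulant function $a$ and dispersion $\phi$. Then
\[
P(\text{the data are regular, and }\hat r=1\text{ for some }G^{(0)})\le e^{-cm}.
\]
\end{theorem}

The constant does not depend on the family, the covariates, the fixed effect or the cluster sizes. No normal approximation is involved, so the bound applies to clusters of size one and to very rare events.

\section{A Large Number of Clusters}

We now let $m\to\infty$ with $p$ and $\dot\beta$ fixed, and work unconditionally on the random effects. We require the following conditions, with constants that do not depend on the sample sizes.

\begin{enumerate}[label=(A\arabic*)]
\item $|a'''(\eta)|\le C_1a''(\eta)$ for all $\eta$.
\item For all $i$ and $j$, $|x_{ij}|\le C_1$, $n_i^{-1}\sum_jx_{ij}x_{ij}^\top\succeq C_1^{-1}I$, and $C_1^{-1}\le n_i/n\le C_1$.
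\item The clusters are independent. Given $\dot b_i$, the $y_{ij}$ are independent with means $a'(\dot\eta_{ij})$ and variances $\dot\phi a''(\dot\eta_{ij})$, for a fixed $\dot\phi>0$. For each $k$, the moments $E|y_{ij}|^k$ are uniformly bounded.
\item The starting matrix $G^{(0)}$ is fixed, and its range contains that of $\dot G$.
\end{enumerate}

Condition (A1) holds for normal, Poisson and logistic models, and does not require $a''$ to be bounded away from zero or infinity. Condition (A2) makes every coefficient identifiable within each cluster. Condition (A3) holds for the same three models and also allows overdispersion. We write
\[
\rho=\dot\phi/\phi,
\]
so that $\rho=1$ when the working dispersion is correct. Condition (A4) holds for any positive definite starting value.

\subsection{A Motivating Example}

Take normal responses, a random intercept only, $n_i=n$ and $\phi=1$. With $d_t=nG^{(t)}$ and $F=n\av{(\bar y_i-\bar y)^2}$, the iteration is
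\[
d_{t+1}=d_t\cdot\frac{Fd_t}{(1+d_t)^2}.
\]
Since $d/(1+d)^2\le1/4$, the iterates vanish when $F<4$. This is the scalar case of Proposition 5 of \citet{jw}. As $m\to\infty$, $F$ concentrates at $\rho+n\dot G$. Maximum likelihood places its cutoff at $F=1$, which is the centre of the null distribution when $\rho=1$. Iterated PQL leaves a fixed margin instead. The results below show that in a GLMM this margin absorbs the bias of PQL, the variation in information between clusters, and the error in the estimated subspace, over infinitely many iterations.

\subsection{Rank Recovery}

\begin{theorem}\label{thm:rank}
Assume Conditions (A1)--(A4) hold, $\dot G$ is fixed with rank $r$, and $\rho<4$. Then there is a constant $n_0$ such that, as $m\to\infty$ along any sequence of designs with $n\ge n_0$,
\[
P\{G^{(t)}\text{ converges as }t\to\infty\text{ to a matrix }\hat G\text{ of rank }r\}\to1.
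\]
If also $n\to\infty$, at any rate, then $\hat G\to\dot G$ in probability.
\end{theorem}

Thus, as $m,n\to\infty$, the matrix returned by iterated PQL satisfies Condition (C4) of \citet{nhw} if and only if $\dot G$ is nonsingular. If $\dot G=0$, the final fit equals the ordinary generalized linear model fit with probability tending to one. The constant $n_0$ depends on the model, the constants in the conditions, and $G^{(0)}$. Some lower bound on $n$ is unavoidable by Theorem \ref{thm:det}(b).

\subsection{Prediction Gap}

Define the scaled score and information of cluster $i$ by
\[
S_i=n^{-1/2}\nabla\ell_i(\dot\beta+\dot b_i),\qquad J_i(b)=-n^{-1}\nabla^2\ell_i(\dot\beta+b).
\]
Let the columns of $O$ be an orthonormal basis of the range of $\dot G$. Put $K_i=O\{O^\top J_i(\dot b_i)O\}^{-1}O^\top$, with $K_i=0$ if $r=0$.

\begin{theorem}\label{thm:gap}
Under the assumptions of Theorem \ref{thm:rank}, let $m,n\to\infty$ at arbitrary relative rates. Then the PQL estimator at $\hat G$ satisfies, for each fixed $i$,
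\[
\hat\beta-\dot\beta=\frac1m\sum_{l=1}^m\dot b_l+o_p(n^{-1/2}),\qquad
\hat b_i-\dot b_i=-\frac1m\sum_{l=1}^m\dot b_l+n^{-1/2}K_iS_i+o_p(n^{-1/2}).
\]
\end{theorem}

Adding the two expansions gives $n^{1/2}(\hat u_i-\dot\beta-\dot b_i)=K_iS_i+o_p(1)$. This is the leading term for an oracle that knows both $\dot\beta$ and the range of $\dot G$. Its conditional variance is $\rho K_i$. A fixed nonsingular working matrix gives $\rho J_i(\dot b_i)^{-1}$ instead, and the excess is positive semidefinite of rank $p-r$. For $r=p$, the second expansion is the one behind Theorem 4 of \citet{nhw}, here without a restriction on $m/n^2$.

\subsection{A Weak Variance Component}

Now let $p=r+1$ with $r\ge0$, and
\begin{equation}\label{eq:weak}
\dot G=\bdiag(\dot\Sigma,\tau/n),
\end{equation}
where the $r\times r$ matrix $\dot\Sigma\succ0$ and $\tau\ge0$ are fixed. Let $V_i$ be the last diagonal entry of $J_i(b)^{-1}$, where $b$ is $\dot b_i$ with its last coordinate set to zero. We add one condition.

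\begin{enumerate}[label=(A\arabic*),start=5]
\item The empirical distribution of $V_1,\dots,V_m$ converges weakly, in probability, to a fixed distribution.
\end{enumerate}

Let $V$ have this distribution. For a balanced design with a common limiting covariate distribution and $\rho=1$, $V$ is the random variance in the scale-mixture law of \citet{nhw} for the last coordinate of the prediction gap. Define
\[
\psi(d)=E\left\{\frac{d(\tau+\rho V)}{(d+V)^2}\right\},\qquad
\tau^*=\inf_{d>0}\frac{1-\rho E\{dV/(d+V)^2\}}{E\{d/(d+V)^2\}}.
\]

\begin{theorem}\label{thm:weak}
Assume \eqref{eq:weak} and Conditions (A1)--(A5) hold, with $G^{(0)}\succ0$ and any $\rho>0$. Let $m,n\to\infty$ at arbitrary relative rates.
\begin{enumerate}[label=(\alph*)]
\item If $\tau<\tau^*$, then $P(\hat r=p-1)\to1$.
\item If $\tau>\tau^*$, then $P(\hat r=p)\to1$. Moreover, let $d_-=\sup\{d:\psi(d)>1\}$ and $d_+=\sup\{d:\psi(d)\ge1\}$. For every $\epsilon>0$, with probability tending to one, all limit points of $nG^{(t)}_{pp}$ as $t\to\infty$ lie in $[d_--\epsilon,d_++\epsilon]$.
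\end{enumerate}
In (b), $d_-\ge1/E\{(\tau+\rho V)V^{-2}\}$, and $d_-=d_+$ for all but countably many $\tau$.
\end{theorem}

\begin{corollary}\label{cor}
(a) If $V$ is constant, then $\tau^*=(4-\rho)V$. In particular, the constant $4$ in Theorem \ref{thm:rank} cannot be increased.

(b) If $\rho=1$, then $3/E(V^{-1})\le\tau^*\le3E(V)$, and both inequalities are strict unless $V$ is constant.
\end{corollary}

The lower bound on $d_-$ shows that the fitted variance jumps at the threshold. The threshold does not decrease with $m$, so adding clusters does not rescue a deleted component. When $\rho=1$ and the scale-mixture reduces to a normal distribution, a component survives if its variance exceeds three times the within-cluster sampling variance $V/n$.

For a genuine scale-mixture this rule can be far off. Consider a balanced Poisson model with $\phi=\dot\phi=1$, a random intercept of variance $\sigma^2$, and a weak random slope. Let the slope covariate be standardized within clusters and have zero fixed effect. Then $V$ is lognormal, and as $\sigma\to\infty$,
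\begin{equation}\label{eq:pois}
\tau^*\sim(2\pi)^{1/2}\sigma\exp(-\dot\beta_1-\sigma^2/2),\qquad E(V)=\exp(-\dot\beta_1+\sigma^2/2).
\end{equation}
The threshold tends to zero while the variance of the scale-mixture tends to infinity, because the most informative clusters keep the component alive.

\section{Discussion}

Iterated PQL performs model selection. A singular output should be read as an estimate of the number of random effect directions that are strong relative to the information in one cluster. It is not evidence that the remaining variances are zero. In particular, the threshold should be kept in mind before the fitted covariance matrix is used to construct intervals.

This may explain a feature of the simulations of \citet{nhw}. For Bernoulli responses with $n=25$ and $\dot G=I_5$, their supplementary table gives a mean Frobenius error for the iterated estimate between $1.76$ and $1.81$ for all $m$ from $25$ to $400$. With the working matrix fixed at the identity, the error is between $1.10$ and $1.21$. Each deleted direction would contribute at least one to the squared error, whatever the value of $m$. We have not rerun that study, so this explanation is only a suggestion.

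Our results concern the rank, and do not say that individual diagonal entries of $\hat G$ vanish when $0<r<p$. They also leave open the boundary case $\tau=\tau^*$, explicit values of $n_0$, and the behaviour with several weak components, growing $p$, or crossed random effects.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\noindent{\LARGE Supplementary Material}

\section{Proofs for Arbitrary Sample Sizes}

Write $G^+$ for the update of $G$, and put $M=\av{s_is_i^\top}$ and $A=G^{1/2}MG^{1/2}$. By \eqref{eq:score}, for every $u\in\R^p$,
\begin{equation}\label{eq:trace}
G^+=GMG=G^{1/2}AG^{1/2},\qquad \tr A=\av{\hat b_i^\top s_i}=\av{(\hat u_i-u)^\top s_i}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:det}}

Regularity implies that the covariates span $\R^p$, so $Q_G$ is strictly concave. On the set $\{Q_G\ge Q_G(0,0)\}$ the $v_i$ are bounded, because the $\ell_i$ are bounded above. With $b_i=G^{1/2}v_i$, concavity gives $2\ell_i(\beta/2)\ge\ell_i(\beta+b_i)+\ell_i(-b_i)$, so $\sum_i\ell_i(\beta/2)$ is bounded below on this set. A finite concave function with a unique maximizer has bounded superlevel sets. Hence $\beta$ is bounded too, and the maximizer of $Q_G$ exists.

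\underline{Part (a):} We have $\sum_i\ell_i(\hat u_i)\ge\sum_i\ell_i(0)$ for every $G$. Writing $\hat\eta_{ij}=x_{ij}^\top\hat u_i$, each term $y_{ij}\hat\eta_{ij}-a(\hat\eta_{ij})$ is therefore bounded below uniformly in $G$. A smooth concave function on $\R$ has bounded derivative on each superlevel set. Indeed, the derivative is monotone, is nonnegative if the set is unbounded to the right, and is nonpositive if it is unbounded to the left. Thus $\|M\|\le C_0$ for all $G$, and $G^+\preceq C_0G^2$. This proves the inequality. If $C_0\lambda_k(G^{(t)})=q<1$, then $C_0\lambda_k(G^{(t+s)})\le q^{2^s}$ for all $s\ge0$.

\underline{Part (b):} For $x\ge0$ we have $x-\omega\le e^{x-\omega-1}=\omega e^x$, that is, $x/(1+e^x)\le\omega$. Hence $\eta\{y-a'(\eta)\}\le\omega$ for $y\in\{0,1\}$ and all $\eta$. Taking $u=0$ in \eqref{eq:trace} gives $\tr A\le\omega n$. The product of the $k$ largest singular values is submultiplicative \citep[Theorem 3.3.4]{hj}. Together with the arithmetic-geometric mean inequality, this gives
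\[
\prod_{j\le k}\lambda_j(G^+)\le\prod_{j\le k}\lambda_j(A)\prod_{j\le k}\lambda_j(G)\le(\omega n/k)^k\prod_{j\le k}\lambda_j(G).
\]
Therefore $\lambda_k(G^{(t)})\to0$ whenever $k>\omega n$. \qed

For the remark on clusters of size four, take $p=1$ and $x_{ij}=1$, with half of the clusters all ones and half all zeros. By symmetry $\hat\beta=0$ and $\hat b_i=\pm b$, where $b=4G/(1+e^b)$. Since $4\omega>1$, some $b>0$ satisfies $4b/(1+e^b)=1$, and then $G=b^2$ is a fixed point.

\subsection{Proof of Theorem \ref{thm:null}}

Let $H_i=\sup_z z\ell_i'(\dot\beta+z)\ge0$. These variables are independent. Taking $u=\dot\beta$ in \eqref{eq:trace} gives $G^+\le\av{H_i}G$ for all $G$, so it suffices to bound $P(\av{H_i}\ge1)$.

Fix $i$. Let $T=\ell_i'(\dot\beta)$ and $\kappa(z)=\ln Ee^{zT}$. In an exponential family, $\ell_i(\dot\beta+z)-\ell_i(\dot\beta)=zT-\kappa(z)$. Let $P_z$ be the law with density $e^{zT-\kappa(z)}$ relative to $P$. Under $P_z$, the mean of $T$ is $\kappa'(z)$, and the Kullback--Leibler divergence of $P_z$ from $P$ is $\mathrm{KL}=z\kappa'(z)-\kappa(z)$.

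For $x,z>0$, consider the event $\{z(T-\kappa'(z))>x\}$. Let $q$ and $q'$ be its probabilities under $P$ and $P_z$, and suppose $q>0$. Then $0<q'<1$ and $q<1$. The log-density ratio exceeds $\mathrm{KL}+x$ on this event. By the log-sum inequality,
\[
\ln\frac{q'}{q}\ge x+\mathrm{KL}\ge x+q'\ln\frac{q'}{q}+(1-q')\ln\frac{1-q'}{1-q}.
\]
With $g=q'/(1-q')$, this rearranges to
\[
\ln\frac{1-q}{q}\ge x+xg-\ln g\ge x+1+\ln x,
\]
so $q\le1/(1+xe^{x+1})$. As $z>0$ varies, the events are nested half-lines for $T$, so their union obeys the same bound. Negative $z$ is handled by replacing $T$ with $-T$. We conclude that
\[
P(H_i>x)\le\min\{1,\,2/(1+xe^{x+1})\}.
\]
The right side is the survival function of a fixed nonnegative variable $H^*$ with an exponential tail. Splitting its integral at $1/2$ and $1$,
\[
EH^*\le\frac12+\frac1{1+e^{3/2}/2}+\frac2e\int_1^\infty\frac{e^{-x}}x\,dx<0.5+0.31+0.17<1.
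\]
Hence $Ee^{\lambda(H^*-1)}=e^{-c}<1$ for some absolute $\lambda>0$. Markov's inequality now gives $P(\av{H_i}\ge1)\le e^{-cm}$. \qed

\section{A Uniform Expansion of the Update}

To treat bounded and growing cluster sizes together, we write $Y=\os$ if, for every $\epsilon>0$, there is a constant $n_\epsilon$ such that $P(|Y|>\epsilon)\to0$ as $m\to\infty$ along all sequences of designs with $n\ge n_\epsilon$. This implies $Y=o_p(1)$ when $m,n\to\infty$. ``With high probability'' means with probability tending to one as $m\to\infty$, provided $n$ exceeds a constant. Constants $C$, and those implicit in $O(\cdot)$, are non-random and do not depend on $i$, $m$ or $n$.

We use a standard convexity argument \citep[cf.][]{hp}.

\begin{lemma}\label{lem:convex}
Let $f$ be finite and concave, and let $f^\circ$ be quadratic with $-\nabla^2f^\circ\succeq\mu I$ and maximizer $z^\circ$. Suppose $|f-f^\circ|\le\delta<\mu/4$ on the unit ball about $z^\circ$. Then $f$ attains its maximum, all its maximizers lie within $2(\delta/\mu)^{1/2}$ of $z^\circ$, and $|\max f-\max f^\circ|\le\delta$.
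\end{lemma}

\begin{proof}
If $2(\delta/\mu)^{1/2}<|z-z^\circ|\le1$, then $f(z)<f^\circ(z^\circ)-\delta\le f(z^\circ)$. Concavity extends $f(z)<f(z^\circ)$ to all points outside the unit ball, and the claims follow.
\end{proof}

\subsection{Coordinates and Moments}

Split $\R^p$ into two orthogonal blocks, indexed by 1 and 2. Suppose that
\[
\dot b_i=(\dot c_i,\,n^{-1/2}\zeta_i),
\]
where $\dot c_i$ and $\zeta_i$ are independent centred normal vectors with bounded covariance matrices $\dot\Sigma$ and $\Gamma$. Terms belonging to an empty block are omitted. In the \emph{main splitting}, $\dot\Sigma$ is fixed and positive definite. For Theorems \ref{thm:rank} and \ref{thm:gap}, its first block is the range of $\dot G$ and $\Gamma=0$. For Theorem \ref{thm:weak}, it is given by \eqref{eq:weak}, with $\Gamma=\tau$. Lemma \ref{lem:expand} below holds for any splitting, without assuming that $\dot\Sigma$ is fixed or nonsingular.

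Put $\dot u_i=\dot\beta+\dot b_i$ and
\begin{gather*}
J_i=J_i((\dot c_i,0)),\qquad V_i=(J_i^{-1})_{22},\qquad \xi_i=\zeta_i+(J_i^{-1}S_i)_2,\\
l_i(h)=\ell_i(\dot u_i+n^{-1/2}h)-\ell_i(\dot u_i),\qquad
Z_i=1+|\dot c_i|+|\zeta_i|+|S_i|+\|J_i\|+\|J_i^{-1}\|.
\end{gather*}
Condition (A1) says that $\ln a''$ is Lipschitz. With (A2), this gives
\begin{equation}\label{eq:hess}
e^{-C(|h|+|\zeta_i|)/\sqrt n}J_i\preceq-\nabla^2l_i(h)\preceq e^{C(|h|+|\zeta_i|)/\sqrt n}J_i,
\end{equation}
and $\|J_i\|+\|J_i^{-1}\|\le Ce^{C|\dot c_i|}$. The Marcinkiewicz--Zygmund inequality, applied given $\dot b_i$, and (A3) bound every moment of $S_i$. Hence every moment of $Z_i$ is uniformly bounded. By Chebyshev's inequality, for each $k$, $\av{Z_i^k}\le C$ with high probability.

We have $E(S_i\mid\dot b_i)=0$ and $\Var(S_i\mid\dot b_i)=-\rho\nabla^2l_i(0)$. Thus, by \eqref{eq:hess},
\begin{equation}\label{eq:mom}
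E(\xi_i\mid\dot c_i)=0,\qquad E(\xi_i\xi_i^\top\mid\dot c_i)=\Gamma+\rho V_i+O(n^{-1/2}\|V_i\|).
\end{equation}
For $D\succeq0$, put $R_i=(D+V_i)^{-1}$. The quantities $R_i\xi_i$, $R_i\xi_i\dot c_i^\top$ and $R_i\xi_i\xi_i^\top R_i$ are independent across $i$. They and their Lipschitz constants in $D$ are bounded by a constant times a power of $Z_i$. Chebyshev's inequality on a finite net and \eqref{eq:mom} therefore give, uniformly over bounded $D$,
\begin{equation}\label{eq:lln}
\begin{gathered}
\av{R_i\xi_i}=\os,\qquad\av{R_i\xi_i\dot c_i^\top}=\os,\\
\av{R_i\xi_i\xi_i^\top R_i}=\av{R_i(\Gamma+\rho V_i)R_i}+\os.
\end{gathered}
\end{equation}

Any $G\succeq0$ with nonsingular first block can be written uniquely as
\begin{equation}\label{eq:param}
G=\begin{pmatrix}\Sigma&n^{-1/2}\Sigma\Lambda^\top\\ n^{-1/2}\Lambda\Sigma&n^{-1}(D+\Lambda\Sigma\Lambda^\top)\end{pmatrix},\qquad\Sigma\succ0,\quad D\succeq0.
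\end{equation}
Here $\Lambda$ measures the tilt of the leading subspace, and $D/n$ is the Schur complement. We parametrize the fixed and random effects by
\[
\beta=\dot\beta+(\alpha,\,n^{-1/2}(\nu+\Lambda\alpha)),\qquad
b_i=(c_i,\,n^{-1/2}(\Lambda c_i+D^{1/2}w_i)),\qquad
c_i=\dot c_i-\alpha+n^{-1/2}k_i.
\]
Then $h_i=n^{1/2}(\beta+b_i-\dot u_i)$ equals
\begin{equation}\label{eq:h}
h_i=(k_i,\ \nu+\Lambda\dot c_i-\zeta_i+D^{1/2}w_i+n^{-1/2}\Lambda k_i).
\end{equation}
Up to a constant, the PQL objective is the sum over $i$ of
\[
f_i(k_i,w_i)=l_i(h_i)-\tfrac12c_i^\top\Sigma^{-1}c_i-\tfrac12|w_i|^2.
\]
It is strictly concave by (A2), and continuous in $(\Sigma,\Lambda,D)$. Its maximizer is therefore unique, and continuous in $(\Sigma,\Lambda,D)$, wherever it exists.

\subsection{Expansion of the PQL Estimator}

Define
\begin{gather*}
\nu^*=-\av{R_i}^{-1}\av{R_i\Lambda\dot c_i},\qquad e_i=\nu^*+\Lambda\dot c_i,\\
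w_i^*=D^{1/2}R_i(\xi_i-e_i),\qquad
k_i^*=J_{i,11}^{-1}\{S_{i,1}-J_{i,12}(e_i-\zeta_i+D^{1/2}w_i^*)\}.
\end{gather*}

\begin{lemma}\label{lem:expand}
Let $\mathcal K$ be a compact set of triples $(\Sigma,\Lambda,D)$ with $\Sigma\succ0$ and $D\succeq0$. With high probability, the PQL estimator exists throughout $\mathcal K$ and $|\nu^*|\le C\|\Lambda\|$. Uniformly on $\mathcal K$,
\[
\hat\alpha=\os,\qquad\hat\nu=\nu^*+\os,\qquad|\hat k_i-k_i^*|+|\hat w_i-w_i^*|\le\Delta_i.
\]
Here $\av{\Delta_i^2}=\os$, and $\Delta_i=o_p(1)$ for fixed $i$ as $m,n\to\infty$. Also, uniformly on $\mathcal K$, $\av{|\hat c_i-\dot c_i|^2}=\os$, and $\av{|\hat h_i|^2+|\hat w_i|^2}\le C$ with high probability.
\end{lemma}

\begin{proof}
First fix a ball of values of $(\alpha,\nu)$. All bounds below are uniform over this ball and $\mathcal K$. Define $f_i^\circ$ from $f_i$ by replacing $l_i(h)$ with $S_i^\top h-h^\top J_ih/2$, and deleting the terms containing $n^{-1/2}k_i$ from $h_i$ and $c_i$. As a function of $z=(k_i,w_i)$, it satisfies $-\nabla^2f_i^\circ\succeq Z_i^{-1}I$.

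Maximize $f_i^\circ$ first over $k_i$ and then over $w_i$. The maximizer $z_i^\circ$ is $(k_i^*,w_i^*)$ with $\nu$ in place of $\nu^*$, and
\begin{equation}\label{eq:value}
2\max f_i^\circ=S_i^\top J_i^{-1}S_i-(\xi_i-\nu-\Lambda\dot c_i)^\top R_i(\xi_i-\nu-\Lambda\dot c_i)-(\dot c_i-\alpha)^\top\Sigma^{-1}(\dot c_i-\alpha).
\end{equation}
Since $|\xi_i|\le2Z_i^2$ and $\|R_i\|\le Z_i$, we have $|z_i^\circ|+|\max f_i^\circ|\le CZ_i^5$. The penalty terms give $-\nabla^2f_i\succeq(Cn)^{-1}I$, so $f_i$ has a unique maximizer $\tilde z_i$.

Suppose $Z_i\le n^{1/100}$. On the unit ball about $z_i^\circ$ we have $|h_i|\le CZ_i^5$. Taylor's theorem and \eqref{eq:hess} give $|f_i-f_i^\circ|\le CZ_i^{16}n^{-1/2}$ there. For large $n$, Lemma \ref{lem:convex} yields
\[
|\tilde z_i-z_i^\circ|+|\max f_i-\max f_i^\circ|\le C(Z_i^{17}n^{-1/2})^{1/2}\le Cn^{-1/7}.
\]

For the other clusters a crude bound suffices. By \eqref{eq:hess},
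\[
|f_i(0)|+|\nabla f_i(0)|\le CZ_i^3e^{C(|\dot c_i|+|\zeta_i|)}.
\]
Strong concavity gives $|\tilde z_i|\le Cn|\nabla f_i(0)|$ and $0\le\max f_i-f_i(0)\le Cn|\nabla f_i(0)|^2$. Thus, for every cluster,
\begin{equation}\label{eq:eps}
|\tilde z_i-z_i^\circ|+|\max f_i-\max f_i^\circ|\le\varepsilon_i:=Cn^{-1/7}+CnZ_i^6e^{C(|\dot c_i|+|\zeta_i|)}1\{Z_i>n^{1/100}\}.
\end{equation}
The probability of $\{Z_i>n^{1/100}\}$ decays faster than any power of $n$. The Cauchy--Schwarz inequality then gives $E\varepsilon_i^4\le Cn^{-4/7}$. As the $\varepsilon_i$ are independent, $\av{\varepsilon_i^2}=\os$. No maximum over clusters has been taken, which is why $m$ is unrestricted.

It remains to maximize over $(\alpha,\nu)$. The profile $\av{\max f_i}$ is concave. By \eqref{eq:eps}, it is within $\os$ of the quadratic $\av{\max f_i^\circ}$ on any fixed ball. With high probability $\av{R_i}\succeq(C+\av{Z_i})^{-1}I\succeq C^{-1}I$. Hence this quadratic has curvature bounded below, and $|\nu^*|\le C\|\Lambda\|$. By \eqref{eq:value} and \eqref{eq:lln}, its maximizer is
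\[
(\av{\dot c_i},\ \nu^*+\av{R_i}^{-1}\av{R_i\xi_i})=(0,\nu^*)+\os.
\]
Taking the ball large enough and applying Lemma \ref{lem:convex} proves existence and the claims for $\hat\alpha$ and $\hat\nu$.

Finally, $z_i^\circ$ is Lipschitz in $\nu$ with constant $CZ_i^3$. We may therefore take $\Delta_i=2\varepsilon_i+CZ_i^3\sup_{\mathcal K}|\hat\nu-\nu^*|$. The last two claims follow from $\hat c_i-\dot c_i=-\hat\alpha+n^{-1/2}\hat k_i$ and \eqref{eq:h}.
\end{proof}

\subsection{The Covariance Update}

From now on, triples refer to the main splitting. For $d_0>0$, let
\[
\mathcal K=\{\|\Sigma-\dot\Sigma\|\le\lambda_{\min}(\dot\Sigma)/2,\ \|\Lambda\|\le1,\ 0\preceq D\preceq d_0I\}.
\]
Write $(\Sigma^+,\Lambda^+,D^+)$ and $(\Sigma_t,\Lambda_t,D_t)$ for the triples of $G^+$ and $G^{(t)}$.

\begin{lemma}\label{lem:step}
Uniformly on $\mathcal K$,
\begin{align*}
\Sigma^+&=\dot\Sigma+\os,\\
\Lambda^+&=\Lambda-D^{1/2}\{D^{1/2}\av{R_ie_i\dot c_i^\top}\dot\Sigma^{-1}+\os\},\\
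D^+&=D^{1/2}\{D^{1/2}\av{R_i(\Gamma+\rho V_i)R_i}D^{1/2}+O(\|\Lambda\|)+\os\}D^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $U=\av{\hat w_i\hat c_i^\top}$ and $W=\av{\hat w_i\hat w_i^\top}$. Comparing $\av{\hat b_i\hat b_i^\top}$ with \eqref{eq:param} gives the exact identities
\begin{gather*}
\Sigma^+=\av{\hat c_i\hat c_i^\top},\qquad\Lambda^+=\Lambda+D^{1/2}U(\Sigma^+)^{-1},\\
D^+=D^{1/2}\{W-U(\Sigma^+)^{-1}U^\top\}D^{1/2}.
\end{gather*}
By Lemma \ref{lem:expand} and the Cauchy--Schwarz inequality, replacing $(\hat c_i,\hat w_i)$ with $(\dot c_i,w_i^*)$ changes $\Sigma^+$, $U$ and $W$ by $\os$. With high probability $|e_i|\le C\|\Lambda\|Z_i$ for all $i$. Thus \eqref{eq:lln} gives
\begin{align*}
U&=-D^{1/2}\av{R_ie_i\dot c_i^\top}+\os=O(\|\Lambda\|)+\os,\\
W&=D^{1/2}\av{R_i(\Gamma+\rho V_i)R_i}D^{1/2}+O(\|\Lambda\|)+\os.
\end{align*}
Substitution completes the proof.
\end{proof}

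The errors in the last two lines of Lemma \ref{lem:step} are multiplied by $D^{1/2}$. This is what prevents them from accumulating as $D_t\to0$. The first iteration needs separate treatment, since $G^{(0)}$ need not lie in $\mathcal K$.

\begin{lemma}\label{lem:first}
We have $\Sigma_1=\dot\Sigma+\os$ and $\Lambda_1=\os$, and $\|D_1\|\le C$ with high probability. If $G^{(0)}\succ0$, then $D_1=\Gamma+\rho\av{V_i}+\os$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:expand} to the splitting whose first block is the range of $G^{(0)}$. By (A4), this splitting has $\zeta_i=0$, and $G^{(0)}$ is a fixed triple with $\Lambda=0$ and $D=0$. Let the columns of $O_0$ be an orthonormal basis of that range. We obtain $\av{|\hat h_i-h_i^\circ|^2}=\os$, where
\[
h_i^\circ=O_0\{O_0^\top J_i(\dot b_i)O_0\}^{-1}O_0^\top S_i.
\]
These vectors are independent, have bounded moments, and satisfy $E(h_i^\circ\mid\dot b_i)=0$.

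Now return to the main splitting. Since $\av{\hat b_i}=0$, $G^{(1)}$ is the centred sample covariance of the vectors $\dot b_i+n^{-1/2}\hat h_i$. Multiply their second blocks by $n^{1/2}$, obtaining $(\dot c_i+n^{-1/2}\hat h_{i,1},\,\zeta_i+\hat h_{i,2})$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\begin{pmatrix}\Sigma_1&\Sigma_1\Lambda_1^\top\\ \Lambda_1\Sigma_1&D_1+\Lambda_1\Sigma_1\Lambda_1^\top\end{pmatrix}
=\bdiag\{\dot\Sigma,\ \Gamma+\av{\Var(h_{i,2}^\circ\mid\dot b_i)}\}+\os.
\]
This proves the first three claims. If $G^{(0)}\succ0$, then $\Var(h_{i,2}^\circ\mid\dot b_i)=\rho\{J_i(\dot b_i)^{-1}\}_{22}$. By \eqref{eq:hess}, its average is $\rho\av{V_i}+\os$.
\end{proof}

\begin{lemma}\label{lem:contract}
With high probability, for every $\|\Lambda\|\le1$ and $D=0$, the map $\Sigma\mapsto\Sigma^+$ is Lipschitz with constant $1/2$ on $\{\|\Sigma-\dot\Sigma\|\le\lambda_{\min}(\dot\Sigma)/2\}$.
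\end{lemma}

\begin{proof}
Compare the fits at $\Sigma$ and $\Sigma'$. Mark the second by primes, and let $\delta$ denote the first minus the second. Put $\Omega=\Sigma^{-1}$ and $L=(I,\,n^{-1/2}\Lambda^\top)^\top$. Then $\hat b_i=L\hat c_i$ and, by \eqref{eq:score}, $L^\top s_i=\Omega\hat c_i$. Also $\delta s_i=-\bar H_i\delta\hat u_i$, where $\bar H_i$ is the average of $-\nabla^2\ell_i$ along the segment between $\hat u_i$ and $\hat u_i'$.

Since $\av{\delta s_i}=0$, we have $\av{\delta\hat u_i^\top\delta s_i}=\av{\delta\hat c_i^\top(\Omega\,\delta\hat c_i+\delta\Omega\,\hat c_i')}$. Using also $\av{\hat c_i'}=0$ and $\delta\hat c_i=\delta\hat u_{i,1}-\delta\hat\beta_1$, we find
\begin{equation}\label{eq:energy}
\mathcal E:=\av{\delta\hat u_i^\top\bar H_i\delta\hat u_i+\delta\hat c_i^\top\Omega\,\delta\hat c_i}=-\av{\delta\hat u_{i,1}^\top\,\delta\Omega\,\hat c_i'}.
\end{equation}

Let $\chi_i$ be the indicator of $Z_i+|\hat h_i|+|\hat h_i'|\le n^{1/2}$. If $\chi_i=1$, then $\bar H_i\succeq C^{-1}n^{1/2}I$ by \eqref{eq:hess}. Lemma \ref{lem:expand} gives $\av{1-\chi_i}\le C/n$ with high probability, and hence
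\[
\av{(1-\chi_i)|\hat c_i'|^2}\le2\av{|\hat c_i'-\dot c_i|^2}+2\av{1-\chi_i}^{1/2}\av{|\dot c_i|^4}^{1/2}=\os.
\]
From the definition of $\mathcal E$,
\[
\av{|\delta\hat c_i|^2}\le C\mathcal E,\qquad\av{\chi_i|\delta\hat u_i|^2}\le Cn^{-1/2}\mathcal E.
\]
For large $n$, at least half of the $\chi_i$ equal one. It follows that $|\delta\hat\beta_1|^2\le C\mathcal E$, and then that $\av{|\delta\hat u_{i,1}|^2}\le C\mathcal E$.

Split the right side of \eqref{eq:energy} according to $\chi_i$ and apply the Cauchy--Schwarz inequality. This gives $\mathcal E\le\mathcal E^{1/2}\|\delta\Omega\|\{Cn^{-1/4}+\os\}$. Therefore
\[
\|\delta\Sigma^+\|\le C\av{|\delta\hat c_i|^2}^{1/2}\le\os\,\|\delta\Sigma\|,
\]
uniformly in $\Sigma$, $\Sigma'$ and $\Lambda$.
\end{proof}

\section{Proofs of the Large Sample Results}

\subsection{Proof of Theorem \ref{thm:rank}}

Here $\Gamma=0$. With $B_i=D^{1/2}V_i^{-1}D^{1/2}$, we have $D^{1/2}R_i=(I+B_i)^{-1}D^{1/2}V_i^{-1}$. Hence, for every cluster and every $D$,
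\begin{equation}\label{eq:quarter}
D^{1/2}R_iV_iR_iD^{1/2}=B_i(I+B_i)^{-2}\preceq I/4.
\end{equation}

Choose $d_0$ so that $\|D_1\|\le d_0$ with high probability. By Lemmas \ref{lem:step} and \ref{lem:first} and \eqref{eq:quarter}, there is a constant $C$ with the following property. For each $\epsilon>0$ and $n\ge n_\epsilon$, with probability tending to one, we have $\|\Sigma_1-\dot\Sigma\|\le\epsilon$, $\|\Lambda_1\|\le\epsilon$, $\|D_1\|\le d_0$ and, throughout $\mathcal K$,
\begin{equation}\label{eq:rec}
\begin{gathered}
\|\Sigma^+-\dot\Sigma\|\le\epsilon,\qquad\|\Lambda^+-\Lambda\|\le C\|D\|^{1/2}(\|\Lambda\|+\epsilon),\\
D^+\preceq\{\rho/4+C(\|\Lambda\|+\epsilon)\}D.
\end{gathered}
\end{equation}

Fix $\theta\in(0,1)$ with $\theta^2>\rho/4$, and put $C_2=2\exp\{Cd_0^{1/2}/(1-\theta)\}$. Take $\epsilon$ so small that $\epsilon\le\lambda_{\min}(\dot\Sigma)/2$, $C_2\epsilon\le1$ and $\rho/4+CC_2\epsilon\le\theta^2$. On the event just described, induction using \eqref{eq:rec} shows that every triple $(\Sigma_t,\Lambda_t,D_t)$ with $t\ge1$ lies in $\mathcal K$, and that
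\begin{equation}\label{eq:path}
\|D_t\|\le d_0\theta^{2(t-1)},\qquad\|\Lambda_t\|+\epsilon\le2\epsilon\prod_{s=1}^{t-1}(1+Cd_0^{1/2}\theta^{s-1})\le C_2\epsilon.
\end{equation}
Thus $D_t\to0$. The increments of $\Lambda_t$ are summable, so $\Lambda_t$ has a limit $\Lambda_\infty$.

Intersect with the event in Lemma \ref{lem:contract}. At $(\Lambda,D)=(\Lambda_\infty,0)$, the map $\Sigma\mapsto\Sigma^+$ is a contraction of a closed ball into itself, with a fixed point $\Sigma_\infty$. For the given data, $\Sigma^+$ is uniformly continuous on $\mathcal K$. Hence
\[
\|\Sigma_{t+1}-\Sigma_\infty\|\le\tfrac12\|\Sigma_t-\Sigma_\infty\|+o(1)\qquad(t\to\infty),
\]
and $\Sigma_t\to\Sigma_\infty$. So $G^{(t)}$ converges to the matrix $\hat G$ with triple $(\Sigma_\infty,\Lambda_\infty,0)$, which has rank $r$.

Only one fixed value of $\epsilon$ was needed, and it determines $n_0$. Since $C_2$ does not depend on $\epsilon$, letting $\epsilon$ decrease also gives
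\begin{equation}\label{eq:limit}
\Sigma_\infty=\dot\Sigma+\os,\qquad\Lambda_\infty=\os.
\end{equation}
This proves consistency when $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

Lemma \ref{lem:expand} is uniform on $\mathcal K$, so it applies at the random triple $(\Sigma_\infty,\Lambda_\infty,0)$. By \eqref{eq:limit}, $\hat\nu=o_p(1)$ and $|e_i|\le Z_i\,o_p(1)$, with the same $o_p(1)$ factor for all $i$. In the main splitting, $K_iS_i=(J_{i,11}^{-1}S_{i,1},0)$. The formula for $k_i^*$ and \eqref{eq:h} therefore give
\[
\av{|\hat h_i-K_iS_i|^2}=o_p(1),\qquad\hat h_i=K_iS_i+o_p(1)\ \text{ for fixed }i.
\]
The $K_iS_i$ are independent and centred with bounded variance, so $\av{\hat h_i}=o_p(1)$. Now average the identity $\hat\beta+\hat b_i=\dot\beta+\dot b_i+n^{-1/2}\hat h_i$ and use $\av{\hat b_i}=0$. This gives the first expansion. Subtracting it from the same identity gives the second. \qed

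\subsection{Proof of Theorem \ref{thm:weak}}

Here $D=d$ is a scalar and $\Lambda$ is a row vector. The $V_i$ have uniformly bounded positive and negative moments, so $V$ has all such moments. Condition (A5) and truncation give $\av{V_i}\to E(V)$ and $\av{d(\tau+\rho V_i)/(d+V_i)^2}\to\psi(d)$ in probability. The latter convergence is uniform for bounded $d\ge0$, because the Lipschitz constants are $O_p(1)$. Put $d_\infty=\tau+\rho E(V)$ and $d_0=d_\infty+1$. Lemmas \ref{lem:step} and \ref{lem:first} give
\begin{equation}\label{eq:scalar}
d_1=d_\infty+o_p(1),\qquad d^+=d\{\psi(d)+O(\|\Lambda\|)+o_p(1)\}\quad\text{uniformly on }\mathcal K.
\end{equation}
The function $\psi$ is continuous and vanishes at zero and infinity. By the definition of $\tau^*$, its maximum is below one if $\tau<\tau^*$ and above one if $\tau>\tau^*$.

\underline{Part (a):} The inequalities \eqref{eq:rec} hold with $\max\psi$ in place of $\rho/4$. The rest of the proof of Theorem \ref{thm:rank} applies unchanged.

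\underline{Part (b):} The function
\[
\Phi(d)=d\psi(d)=E\left\{\left(\frac d{d+V}\right)^2(\tau+\rho V)\right\}
\]
is increasing and strictly below $d_\infty$. In particular $d_+<d_\infty$. Choose $d'$ with $\psi(d')>1$, and choose $d''\in(d_+,d_\infty)$.

We first control $\Lambda$ for $d\in[d',d_0]$. This step is void if $r=0$. Let $\pi_i=d/(d+V_i)\in(0,1)$, and define
\[
\bar c=\av{\pi_i\dot c_i}/\av{\pi_i},\qquad B=\av{\pi_i(\dot c_i-\bar c)(\dot c_i-\bar c)^\top}.
\]
Then $e_i=\Lambda(\dot c_i-\bar c)$, and Lemma \ref{lem:step} reads $\Lambda^+=\Lambda(I-B\dot\Sigma^{-1})+o_p(1)$. With probability tending to one, $B\preceq\av{\dot c_i\dot c_i^\top}\preceq\frac32\dot\Sigma$.

For a lower bound, note that $x^\top Bx=\min_{z\in\R}\av{\pi_i(x^\top\dot c_i-z)^2}$ is increasing in the weights. For any $v_0>0$, we have $\pi_i\ge d'(d'+v_0)^{-1}1\{V_i\le v_0\}$. By the Cauchy--Schwarz and Markov inequalities, inserting the indicator $1\{V_i\le v_0\}$ changes $\av{1}$, $\av{\dot c_i}$ and $\av{\dot c_i\dot c_i^\top}$ by at most $Cv_0^{-1/2}$, with probability tending to one. Taking $v_0$ large and fixed gives $B\succeq\gamma\dot\Sigma$ for a constant $\gamma\in(0,1/2)$. Consequently, uniformly on $\mathcal K\cap\{d\ge d'\}$,
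\begin{equation}\label{eq:tilt}
|\Lambda^+\dot\Sigma^{1/2}|\le(1-\gamma)|\Lambda\dot\Sigma^{1/2}|+o_p(1).
\end{equation}

Choose $\delta\in(0,1)$ with $\delta\le\Phi(d')-d'$ and $2\delta\le\min_{d\in[d'',d_0]}\{d-\Phi(d)\}$. For a small $\epsilon>0$, work on the event that all error terms above, and those in Lemmas \ref{lem:step} and \ref{lem:first}, are at most $\epsilon$. Its probability tends to one. As long as the iterates lie in $\mathcal K\cap\{d\ge d'\}$, \eqref{eq:tilt} keeps $\|\Lambda_t\|$ and $\|\Lambda_{t+1}\|$ below $C\epsilon/\gamma$. For small $\epsilon$, \eqref{eq:scalar} then gives $|d_{t+1}-\Phi(d_t)|\le\delta$, so
\[
d'\le\Phi(d')-\delta\le d_{t+1}\le d_\infty+\delta\le d_0.
\]
By induction, the iterates stay in $\mathcal K\cap\{d\ge d'\}$ for all $t\ge1$. The matrices $G^{(t)}$ are then bounded, and $\det G^{(t)}=n^{-1}d_t\det\Sigma_t$ is bounded away from zero in $t$. Hence $\hat r=p$.

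If $d_t\ge d''$, then $d_{t+1}\le d_t-\delta$. If $d_t\le d''$, then $d_{t+1}\le\Phi(d'')+\delta\le d''$. So $d_t\in[d',d'']$ for all large $t$. We may take $d'$ arbitrarily close to $d_-$, $d''$ arbitrarily close to $d_+$, and $\epsilon$ arbitrarily small. Since $nG^{(t)}_{pp}=d_t+\Lambda_t\Sigma_t\Lambda_t^\top$, this proves (b).

Finally, $\psi(d)\le dE\{(\tau+\rho V)V^{-2}\}$ gives the lower bound on $d_-$. Since $\psi(d)$ is strictly increasing in $\tau$, we have $d_+(\tau)\le d_-(\tau')$ whenever $\tau<\tau'$. The open intervals $(d_-(\tau),d_+(\tau))$ are therefore disjoint, and only countably many are nonempty. \qed

\subsection{Proof of Corollary \ref{cor} and Equation \eqref{eq:pois}}

If $V$ is constant, then $\tau^*=\inf_{d>0}\{d+(2-\rho)V+V^2/d\}=(4-\rho)V$. This case occurs in the balanced normal random intercept model. If $\rho>4$ there, Theorem \ref{thm:weak}(b) applies with $\tau=0$, and the rank is overestimated with probability tending to one.

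Now let $\rho=1$. The ratio defining $\tau^*$ tends to infinity as $d\to0$ and as $d\to\infty$, so its infimum is attained. Applying $dV/(d+V)^2\le1/4$ to the numerator and the denominator gives $\tau^*\ge3/E(V^{-1})$. Equality forces $V=d$ almost surely. For the upper bound, take $d=E(V)$ and $\tau=3d$. Then
\[
\psi(d)=E\left\{\frac d{d+V}+\frac{2d^2}{(d+V)^2}\right\}\ge1
\]
by Jensen's inequality, strictly unless $V$ is constant. This proves the corollary.

In the Poisson example, $J_i=\exp(\dot\beta_1+\dot c_i)I_2$, so $\ln V\sim N(-\dot\beta_1,\sigma^2)$. Let $g(x)=e^x/(1+e^x)^2$ be the logistic density, so that $dV/(d+V)^2=g(\ln d-\ln V)$. Put $g_\sigma=Eg(\sigma N)$ with $N\sim N(0,1)$. A convolution of two symmetric log-concave densities is maximized at its centre. Also, weighting by $V^{-1}$ only shifts the mean of $\ln V$. Therefore
\[
\sup_dE\{dV/(d+V)^2\}=g_\sigma,\qquad\sup_dE\{d/(d+V)^2\}=g_\sigma E(V^{-1}).
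\]
It follows that $1-g_\sigma\le\tau^*g_\sigma E(V^{-1})\le1$. Since $g_\sigma\sim(2\pi)^{-1/2}\sigma^{-1}$ and $E(V^{-1})=\exp(\dot\beta_1+\sigma^2/2)$, equation \eqref{eq:pois} follows. \qed

\end{document}
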